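\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\Pm}{\mathbf P}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\Om}{\mathbf O}
\newcommand{\I}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\uu}{\mathbf u}
\newcommand{\bl}{\mathbf l}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Estimation of Covariance Eigenvalues and Multiplicities from Large Dimensional Data with $2+\epsilon$ Moments}
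\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a covariance matrix with finitely many distinct eigenvalues, observed through $M$ samples whose dimension $N$ is proportional to $M$. For complex Gaussian data, Yao, Kammoun and Najim proved a central limit theorem at rate $M$ for joint estimates of the eigenvalues and their proportions, without a separability condition. Its known extensions to data with independent components require a finite fourth moment.

We show that a moment of any order $\alpha>2$ suffices for the multiplicities. Our estimates have errors of order one and a centered Gaussian limit. The limit depends neither on the law of the entries nor on the eigenvectors, and it is unchanged if each observation is multiplied by an arbitrary unknown scalar. In the absence of such scalars, we also estimate the eigenvalues at the optimal rate $M^{-(2-4/\alpha)}$, $2<\alpha\le4$. The number of distinct eigenvalues need not be known. For complex Gaussian data, the lowest order version of the estimator has exactly the limiting covariance found by Yao, Kammoun and Najim.
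\end{abstract}

\section{Introduction}

The eigenvalues of a covariance matrix and the dimensions of its eigenspaces are basic quantities in array processing and multivariate statistics, where they describe the powers and the numbers of sources. When the dimension $N$ is comparable with the sample size $M$, they cannot be read off the sample eigenvalues. Random matrix theory supplies corrected estimators, but their error analysis presumes light tails, which impulsive data do not have.

The standard model consists of observations $\y_j=\R_N^{1/2}\x_j$, $1\le j\le M$, where the vectors $\x_j$ have independent and identically distributed (i.i.d.) standardized entries. The matrix $\R_N$ has $L$ distinct eigenvalues $\rho_1<\dots<\rho_L$, with multiplicities $N_1,\dots,N_L$. The aim is to estimate these $2L$ numbers.

Mestre \cite{Mestre} estimated the $\rho_\ell$ when the multiplicities are known and the sample spectrum splits into $L$ clusters (the separability condition). The moment methods of Bai, Chen and Yao \cite{BCY} and of Yao, Kammoun and Najim \cite{YKN} need neither hypothesis and satisfy central limit theorems (CLTs) at rate $M$. The CLT of \cite{YKN}, our starting point, assumes complex Gaussian entries. Li and Yao \cite{LY} later localized the moment method to clusters. Kong and Valiant \cite{KV} obtained finite sample bounds under four moments, using the unbiased cycle statistics of \cite{LNW}.

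For heavy-tailed data, Li and Zhou \cite{LZ} applied the moment method to the spatial signs $\y_j/\|\y_j\|$ and proved a CLT for elliptical populations. Their result allows a heavy-tailed radius, but the direction is that of a Gaussian vector. For independent components and general $\R_N$, the CLTs for linear spectral statistics of spatial signs \cite{LWYZ,CW} require a finite fourth moment, and Chen and Wang \cite{CW} argue that general test functions need one. Below four moments, spectral fluctuations are known to depend on the tails. For Wigner matrices with tail index $\alpha\in(2,4)$, their order is $N^{-\alpha/4}$ instead of $N^{-1}$ \cite{BM}. For self-normalized data with $\R_N=\I$, the universal CLT breaks down at $\alpha=3$ \cite{LPXZ,CPW,HHS}.

In this paper we show that the estimation of multiplicities is subject to neither threshold. For every $\alpha>2$ we construct estimates such that $\hat N_\ell-N_\ell$ has a universal Gaussian limit whenever the entries have a bounded moment of order $\alpha$. To our knowledge, even the bound $\hat N_\ell-N_\ell=O_P(1)$ was not available without a fourth moment. For $\alpha<4$, our eigenvalue estimates are asymptotically equivalent to those of an oracle that knows the eigenspaces. Lower bounds show that both rates are optimal.

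The method rests on the identity $N_\ell=\Tr f(\R_N)$, which holds for every polynomial $f$ equal to $1$ at $\rho_\ell$ and to $0$ at the other eigenvalues. We estimate this trace by a U-statistic of spatial signs. Heavy tails turn out to perturb the term of order $r$ in its expansion by a negligible amount once $r(\alpha/2-1)>1$. The finitely many earlier terms disappear if enough derivatives of $f$ vanish at the eigenvalues. Cancelling several orders of a nuisance error is the principle of higher-order orthogonality in semiparametric statistics \cite{MSZ}; here the same cancellation also removes the effect of the tails.

Section \ref{sec:back} gives the assumptions and recalls the theorem of \cite{YKN}. Section \ref{sec:est} constructs the estimator, and Section \ref{sec:fluct} states and proves the main theorem. Section \ref{sec:opt} contains the lower bounds and Section \ref{sec:disc} a discussion. Technical estimates are proved in the appendices.

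\section{Main assumptions and general background}\label{sec:back}

\subsection{Notations}

We write $\B^H$ for the conjugate transpose, $\|\B\|$ for the operator norm, $\|\B\|_F$ for the Frobenius norm, and $\|\xi\|_q$ for the $L^q$ norm of a random variable. The letter $C$ denotes constants independent of $N$. The symbol $\Av$ stands for the average over all $(M)_r=M(M-1)\cdots(M-r+1)$ tuples $(j_1,\dots,j_r)$ of \emph{distinct} indices in $\{1,\dots,M\}$.

The divided difference of a polynomial $f$ is $f[t_1,\dots,t_r]$, repeated nodes being allowed. Thus $f[t]=f(t)$ and $f[t,t]=f'(t)$. For $\bl=(\ell_1,\dots,\ell_r)\in\{1,\dots,L\}^r$ we put
\[
|\bl|=r,\qquad f[\rho_\bl]=f[\rho_{\ell_1},\dots,\rho_{\ell_r}],\qquad \rho^\bl=\rho_{\ell_1}\cdots\rho_{\ell_r}.
\]

\subsection{Main assumptions}

We observe
\[
\y_j=\tau_j\R^{1/2}\x_j,\qquad 1\le j\le M,
\]
where $\R=\R_N$ and the $\x_j$ are the columns of an $N\times M$ matrix $(X_{aj})$. The $\tau_j$ are unknown nonzero scalars, which may be random and may depend on the $\x_j$. The model of \cite{YKN} has $\tau_j\equiv1$.

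\begin{assumption}\label{a1}
We have $\R=\sum_{\ell=1}^L\rho_\ell\Pm_\ell$, where the $\Pm_\ell$ are orthogonal projections of ranks $N_\ell$ with sum $\I$. The number $L$ is fixed and unknown. The $\rho_\ell$ may depend on $N$, and $\rho_\ell\to\theta_\ell$ with $0<\theta_1<\dots<\theta_L$.
\end{assumption}

\begin{assumption}\label{a2}
$N/M\to c\in(0,\infty)$ and $N_\ell/N\to c_\ell>0$.
\end{assumption}

\begin{assumption}\label{a3}
The $X_{aj}$ are i.i.d. copies of a variable $X$, whose law may depend on $N$, with
\[
\E X=0,\qquad \E|X|^2=1,\qquad \E|X|^\alpha\le b_0
\]
for fixed $\alpha\in(2,4]$ and $b_0<\infty$. Either $X$ and $\R$ are real ($\beta=1$), or $X$ is complex with $\E X^2=0$ ($\beta=2$).
\end{assumption}

No separability condition is imposed. Throughout the paper,
\[
F^{\R}=\sum_\ell c_\ell\delta_{\theta_\ell},\qquad p=\frac\alpha2,\qquad \delta=p-1,\qquad \eps=N^{-\delta}\ge N^{-1}.
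\]

\subsection{Background on the moment estimator and its fluctuations}

The estimator $(\tilde c_\ell,\tilde\rho_\ell)$ of \cite{YKN} solves the equations $\sum_\ell\tilde c_\ell\tilde\rho_\ell^{\,k}=\tilde\gamma_k$, $0\le k\le2L-1$, where $\tilde\gamma_k$ is a contour integral estimate of $N^{-1}\Tr\R^k$. Let $\underline m(z)$ be the Stieltjes transform defined by
\[
z=-\frac1{\underline m}+c\int\frac{t\,dF^{\R}(t)}{1+t\underline m},
\]
and let $\mathbf J$ be the Jacobian matrix of $(c_1,\dots,c_L,\theta_1,\dots,\theta_L)\mapsto(\sum_\ell c_\ell\theta_\ell^k)_{0\le k\le2L-1}$.

\begin{theorem}[\cite{YKN}]\label{th:old}
Suppose that $L$ is known, $\rho_\ell=\theta_\ell$, $\tau_j\equiv1$ and $X$ is standard complex Gaussian. Then $M((\tilde c_\ell-N_\ell/N)_\ell,(\tilde\rho_\ell-\rho_\ell)_\ell)$ converges in distribution to $\mathcal N_{2L}(0,\mathbf J^{-1}\diag(0,\mathbf V)\mathbf J^{-T})$, where
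\[
V_{kn}=-\frac{(-1)^{k+n}}{4\pi^2c^2}\oint\!\oint\left[\frac{\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}-\frac1{(z_1-z_2)^2}\right]\frac{dz_1\,dz_2}{\underline m^k(z_1)\underline m^n(z_2)}
\]
for $1\le k,n\le 2L-1$. The contours can be taken to be large disjoint counterclockwise circles.
\end{theorem}

We use this theorem only for comparison.

\section{Estimation of the multiplicities and the eigenvalues}\label{sec:est}

Let $\uu_j=\sqrt N\,\y_j/\|\y_j\|$, with $\uu_j=0$ if $\y_j=0$. Define two linear functionals on real polynomials by $T(1)=N$ and
\begin{align*}
T(t^k)&=\Av\Tr\big(\uu_{j_1}\uu_{j_1}^H\cdots\uu_{j_k}\uu_{j_k}^H\big),&&k\ge1,\\
S(t^k)&=\Av\Tr\big(\uu_{j_1}\uu_{j_1}^H\cdots\uu_{j_k}\uu_{j_k}^H\,\y_{j_{k+1}}\y_{j_{k+1}}^H\big),&&k\ge0.
\end{align*}
These are self-normalized versions of the cycle statistics of \cite{LNW,KV}. They are real, since reversing $j_1,\dots,j_k$ conjugates the trace.

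The functional $T$ depends neither on the $\tau_j$ nor on the scale of $\R$, while $S$ is proportional to that scale and will be used only when $\tau_j\equiv1$. In the lemmas, the propositions and the proof of the main theorem we therefore assume
\begin{equation}\label{eq:norm}
\tau_j\equiv1,\qquad \Tr\R=N.
\end{equation}

For a column $\x=(x_a)$ put $s=N/(\x^H\R\x)$, with $s=0$ if $\x=0$, and
\[
\Z(\x)=s\,\x\x^H-\I,\qquad \Om(\x)=\x\x^H-\diag(|x_a|^2).
\]
The entries of the off-diagonal part $\Om$ are square integrable without any fourth moment. For matrix functions $\W_1,\dots,\W_r$ of a column and $|\bl|=r$, let
\[
\langle\W_1,\dots,\W_r\rangle_\bl=\Av\Tr\big(\Pm_{\ell_1}\W_1(\x_{j_1})\cdots\Pm_{\ell_r}\W_r(\x_{j_r})\big).
\]
We need three families of such cycle averages:
\[
G_\bl=\langle\Om,\dots,\Om\rangle_\bl,\qquad H_\bl=\langle\Z,\dots,\Z\rangle_\bl,\qquad \Lambda_\bl=\langle\Z,\dots,\Z,\x\x^H-\I\rangle_\bl.
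\]

\begin{lemma}\label{lem:exp}
For every polynomial $f$ of degree less than $M$,
\begin{align}
T(f)&=\Tr f(\R)+\sum_{r\ge1}\frac1r\sum_{|\bl|=r}f'[\rho_\bl]\,\rho^\bl H_\bl,\label{eq:T}\\
S(f)&=\sum_{r\ge1}\sum_{|\bl|=r}f[\rho_\bl]\,\rho^\bl\,\langle\Z,\dots,\Z,\x\x^H\rangle_\bl.\label{eq:S}
\end{align}
\end{lemma}

\begin{IEEEproof}
For every matrix $\mathbf E$,
\begin{equation}\label{eq:dd}
f(\R+\mathbf E)=\sum_{r\ge1}\sum_{|\bl|=r}f[\rho_\bl]\,\Pm_{\ell_1}\mathbf E\Pm_{\ell_2}\cdots\mathbf E\Pm_{\ell_r}.
\end{equation}
Indeed, for $f=t^k$ the divided difference is the complete symmetric polynomial of degree $k-r+1$, so \eqref{eq:dd} is the expansion of the product. Now $\uu_j\uu_j^H=\R+\mathbf E_j$ with $\mathbf E_j=\R^{1/2}\Z(\x_j)\R^{1/2}$. Expanding $(\R+\mathbf E_{j_1})\cdots(\R+\mathbf E_{j_k})$ in the same way and averaging gives \eqref{eq:S}.

Next, $\frac d{dv}\Tr f(\R+v\mathbf E)=\Tr(f'(\R+v\mathbf E)\mathbf E)$. By \eqref{eq:dd}, the part of degree $r\ge1$ of $\Tr f(\R+\mathbf E)$ is therefore $r^{-1}\sum_\bl f'[\rho_\bl]\Tr(\Pm_{\ell_1}\mathbf E\cdots\Pm_{\ell_r}\mathbf E)$. The average of an $r$-linear form at $(\mathbf E_{j_1},\dots,\mathbf E_{j_r})$ depends only on its symmetrization, which is determined by its values at equal arguments. This proves \eqref{eq:T}.
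\end{IEEEproof}

The next lemma measures the effect of the tails on each term. Put
\[
\chi_N=N^{2/p-1},\qquad e_N=\chi_N\sqrt{\eps\log N}+\sqrt N\eps+N\eps^2.
\]

\begin{lemma}\label{lem:orders}
Under Assumptions \ref{a1}--\ref{a3}, for each fixed $\bl$ with $|\bl|=r$, we have $\|G_\bl\|_2\le C$ and
\begin{equation}\label{eq:H}
H_\bl=G_\bl+o_P(1)+O_P\big(\sqrt{N\eps^r}+N\eps^r\big).
\end{equation}
Moreover, $\Lambda_\ell=O_P(\chi_N)$ for $r=1$, and $\Lambda_\bl=G_\bl+o_P(1)+O_P(e_N)$ for $r\ge2$.
\end{lemma}

The proof is given in Appendix \ref{app:orders}.

We first compute a rough pilot estimate. Let $\hat\gamma_k=T(t^k)/N$, and let $\hat L$ be the least $n\ge1$ such that $\det(\hat\gamma_{i+k})_{0\le i,k\le n}<1/\log N$. Such Hankel determinants are used in \cite{LZ} to test the order. Following \cite{YKN}, solve
\[
\sum_{i=0}^{\hat L-1}\hat\gamma_{i+k}\,v_i=-\hat\gamma_{\hat L+k},\qquad 0\le k<\hat L,
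\]
and let $\hat t_1<\dots<\hat t_{\hat L}$ be the roots of $t^{\hat L}+\sum_iv_it^i$. If any step of the construction is undefined, the estimates are given arbitrary values.

\begin{proposition}\label{prop:pilot}
With probability tending to one, $\hat L=L$ and the roots are real and distinct. Moreover, $\hat t_\ell-\rho_\ell=O_P(\eps)$.
\end{proposition}

\begin{IEEEproof}
Since $N\eps\ge1$, \eqref{eq:T} and \eqref{eq:H} give $\hat\gamma_k=N^{-1}\Tr\R^k+O_P(\eps)$. With the exact moments, the determinant has a positive limit for $n<L$ and is zero for $n=L$. As $\eps\log N\to0$, we get $\Pb(\hat L=L)\to1$. With the exact moments, the linear system is nonsingular, also in the limit, and its solution gives $\prod_\ell(t-\rho_\ell)$. The limiting roots are simple. Near the limiting moments, the roots are thus real and are Lipschitz functions of the moments.
\end{IEEEproof}

Now fix an integer $K\ge2$. Given nodes $t_1<\dots<t_L$, let $\omega(t)=\prod_m(t-t_m)^K$, and let $\varphi_\ell$ be the Hermite interpolation polynomial of degree at most $KL-1$ such that
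\begin{equation}\label{eq:flat}
\varphi_\ell(t_m)=\one\{\ell=m\},\qquad \varphi_\ell^{(k)}(t_m)=0\qquad(1\le k<K,\ 1\le m\le L).
\end{equation}
Let $\lambda_\ell$ be its coefficient of $t^{KL-1}$, and put $\psi_\ell=(t-t_\ell)\varphi_\ell-\lambda_\ell\omega$. Then $\psi_\ell$ has degree at most $KL-1$, vanishes at the nodes, and satisfies $\psi_\ell'(t_m)=\one\{\ell=m\}$. From now on $\varphi_\ell,\psi_\ell,\omega,\lambda_\ell$ refer to the nodes $\theta_m$, and a hat indicates the nodes $\hat t_m$. The proposed estimator is
\begin{equation}\label{eq:est}
\hat N_\ell=T(\hat\varphi_\ell),\qquad \hat c_\ell=\frac{\hat N_\ell}N,\qquad
\hat\rho_\ell=\frac1{\hat N_\ell}\left(S(\hat\varphi_\ell)-\frac{S(1)}N\hat\lambda_\ell T(\hat\omega)\right).
\end{equation}

\section{Fluctuations of the estimator}\label{sec:fluct}

For real polynomials $f,g$ define the finite sum $\sigma(f,g)=\sum_{r\ge1}\sigma_r(f,g)$, where
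\[
\sigma_r(f,g)=\frac{2c^r}{\beta r}\int f'[t_1,\dots,t_r]\,g'[t_1,\dots,t_r]\prod_{i=1}^rt_i^2\,dF^{\R}(t_i).
\]
We compare $\hat\rho_\ell$ with the oracle estimate that uses the true eigenspace:
\[
\rho_\ell^{\rm or}=\frac1{MN_\ell}\sum_{j=1}^M\y_j^H\Pm_\ell\y_j.
\]

\begin{theorem}\label{th:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $K\ge2$ satisfy $\alpha>2+2/K$.

(i) For arbitrary scalars $\tau_j\neq0$,
\[
\big(\hat N_\ell-N_\ell\big)_{1\le\ell\le L}\xrightarrow{\ \mathcal D\ }\mathcal N_L\big(0,(\sigma(\varphi_\ell,\varphi_m))_{\ell,m}\big).
\]

(ii) If $\tau_j\equiv1$, then $\hat\rho_\ell-\rho_\ell=O_P(N^{-(2-4/\alpha)})$. More precisely,
\begin{equation}\label{eq:oracle}
\hat\rho_\ell-\rho_\ell^{\rm or}=O_P\Big(N^{-1}+N^{-(\alpha-2)}+N^{-(2-4/\alpha)-(\alpha-2)/4}\sqrt{\log N}\Big).
\end{equation}
For $\alpha<4$ this bound is smaller than $N^{-(2-4/\alpha)}$ by a power of $N$.

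(iii) Suppose that $\tau_j\equiv1$ and that $X$ has a fixed law with finite fourth moment. Put $\kappa=\E|X|^4-1-2/\beta$. If $\kappa\ne0$, suppose also that $N^{-1}\sum_a(\Pm_\ell)_{aa}(\Pm_m)_{aa}\to d_{\ell m}$. Then
\[
M\Big(\big(\hat c_\ell-\tfrac{N_\ell}N\big)_\ell,(\hat\rho_\ell-\rho_\ell)_\ell\Big)\xrightarrow{\ \mathcal D\ }\mathcal N_{2L}(0,\boldsymbol\Theta).
\]
Here, with $f_\ell=\varphi_\ell$ and $f_{L+\ell}=\psi_\ell/c_\ell$,
\[
\boldsymbol\Theta=\frac1{c^2}\big(\sigma(f_i,f_k)\big)_{i,k\le2L}+\frac\kappa c\begin{bmatrix}\mathbf 0&\mathbf 0\\ \mathbf 0&\big(\frac{\theta_\ell\theta_md_{\ell m}}{c_\ell c_m}\big)_{\ell,m}\end{bmatrix}.
\]
\end{theorem}

\begin{remark}
For $K=2$ and complex Gaussian entries, $\boldsymbol\Theta$ is the covariance matrix of Theorem \ref{th:old} (Appendix \ref{app:var}). By (i), the multiplicity estimates keep this same limit law for every $\alpha>3$.
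\end{remark}

\begin{remark}
We have $\sum_\ell\hat N_\ell=N$, because $\sum_\ell\hat\varphi_\ell=1$. This is the only degeneracy in (i), since $\sigma_r(f,f)>0$ for $r=\deg f\ge1$. The covariance in (i) is continuous in $(c,c_\ell,\theta_\ell)$ and invariant under a common dilation of the $\theta_\ell$. Substituting $(N/M,\hat c_\ell,\hat t_\ell)$ therefore gives asymptotically valid confidence regions, with no need to estimate tails or eigenvectors. For example, when $L=K=2$ the limiting variance of $\hat N_1$ is
\[
\frac2\beta\left[\frac{18c^2(c_1^2\theta_1^4+c_2^2\theta_2^4)}{(\theta_2-\theta_1)^4}+\frac{12c^3(c_1\theta_1^2+c_2\theta_2^2)^3}{(\theta_2-\theta_1)^6}\right].
\]
\end{remark}

\emph{Proof of Theorem \ref{th:main}.} All assertions are equivariant under rescaling of $\R$, so we work under \eqref{eq:norm}. The condition on $K$ says that
\begin{equation}\label{eq:K}
N\eps^K\to0.
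\end{equation}
Define the real random variables
\[
\Gamma_r(f)=\frac1r\sum_{|\bl|=r}f'[\rho_\bl]\,\rho^\bl G_\bl,\qquad \Gamma(f)=\sum_{r\ge2}\Gamma_r(f).
\]
The proof has three steps:
\begin{enumerate}
\item establish a joint CLT for the variables $\Gamma(f)$;
\item show that $\hat N_\ell-N_\ell=\Gamma(\varphi_\ell)+o_P(1)$;
\item expand $\hat\rho_\ell$ around $\rho_\ell^{\rm or}$.
\end{enumerate}

\subsection{Fluctuations of the cycle averages}

\begin{proposition}\label{prop:clt}
For any finite family of real polynomials, the variables $\Gamma(f)$ converge jointly to centered Gaussian variables with covariances $\sum_{r\ge2}\sigma_r(f,g)$. Suppose in addition that $X$ has a fixed law with finite fourth moment and that the limits $d_{\ell m}$ exist. Then $(\Lambda_1,\dots,\Lambda_L)$ converges jointly with them to an independent centered Gaussian vector with covariances $c(\frac2\beta c_\ell\one\{\ell=m\}+\kappa d_{\ell m})$.
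\end{proposition}

\begin{IEEEproof}
We use Lindeberg replacement for polynomials of low influence, as in \cite{MOO}, followed by a count of cycles of the kind used in \cite{BanMa}.

\emph{Replacement by Gaussian entries.} Let $\mathbf F$ be the vector of the $\Gamma_r(f)$, $r\ge2$, under consideration. For the second assertion, include $G_1,\dots,G_L$ as well. The coordinates of $\mathbf F$ are multilinear in the sense of Lemma \ref{lem:hyper} in Appendix \ref{app:orders}. For each entry $e=(a,j)$ we can thus write $\mathbf F=\mathbf F_e+X_e\mathbf Q_e+\overline{X_e}\mathbf Q_e'$, with coefficients independent of $X_e$ and $\mathbf Q'_e=0$ if $\beta=1$.

Put $I_e=\|\mathbf Q_e\|_2^2+\|\mathbf Q_e'\|_2^2$. Distinct monomials are orthonormal and the degree is bounded, so $\sum_eI_e\le C\|\mathbf F\|_2^2\le C$. By symmetry among the columns, $I_e\le C/M$.

Replace the entries one at a time by standard real or complex Gaussian variables $g_e$. The $I_e$ remain unchanged. Take a test function with three bounded derivatives and expand it to second order around $\mathbf F_e$. The terms of order at most two have the same expectation before and after a replacement. With $\alpha'=\min(\alpha,3)$, Lemma \ref{lem:hyper} bounds the sum of the remainders by
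\[
C\sum_eI_e^{\alpha'/2}\le CM^{1-\alpha'/2}\to0.
\]

For the second assertion, write $\Lambda_\ell=G_\ell+M^{-1}\sum_{a,j}(\Pm_\ell)_{aa}\xi_{aj}$ with $\xi_e=|X_e|^2-1$, and append these last sums to $\mathbf F$. Replace each pair $(X_e,\xi_e)$ by a centered Gaussian pair with the same real covariance matrix. The additional remainder is at most $CNM\,\E\min(\xi_e^2/M^2,|\xi_e|^3/M^3)+C/M$. It tends to zero by dominated convergence.

\emph{Reduction to single coordinates.} After replacement, $\Gamma_r(f)$ lies in the Wiener chaos of order $2r$, $G_\ell$ in the second chaos, and the appended sums in the first. Different chaoses are orthogonal. By the Peccati--Tudor theorem \cite{PT}, \cite[Th.~6.2.3]{NP}, a vector with coordinates in fixed chaoses and with a convergent covariance matrix is asymptotically normal as soon as each coordinate is.

The appended sums are now Gaussian, with limiting covariances $c(\E|X|^4-1)d_{\ell m}$. Each $G_\ell$ is a sum of $M$ i.i.d. centered terms with fourth moments $O(M^{-2})$, hence is asymptotically normal. The limiting covariances of the $G_\ell$ are $\frac{2c}\beta(c_\ell\one\{\ell=m\}-d_{\ell m})$. Adding the two contributions gives the stated covariance of the $\Lambda_\ell$.

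\emph{Counting cycles.} Fix $r\ge2$. For a Gaussian column $\mathbf g$, the matrix $\diag(|g_a|^2-1)$ has size $(0,0,\sqrt{2/N})$ in the sense of Lemma \ref{lem:cycle}. By that lemma, replacing $\Om$ by $\mathbf g\mathbf g^H-\I$ changes $G_\bl$ by $O(N^{-1/2})$ in $L^2$. The law of $\mathbf g\mathbf g^H-\I$ is invariant under orthogonal ($\beta=1$) or unitary ($\beta=2$) conjugation. We may therefore suppose that $\R$ is diagonal. Then
\[
\Gamma_r(f)=\frac1{r(M)_r}\sum_{a_1,\dots,a_r}\ \sum_{j_1,\dots,j_r}w_f(a)\prod_{i=1}^rg_{a_ij_i}\overline{g_{a_{i+1}j_i}}.
\]
Here $w_f(a)=f'[R_{a_1a_1},\dots,R_{a_ra_r}]\prod_iR_{a_ia_i}$ is bounded and symmetric, the $j_i$ are distinct, $a_{r+1}=a_1$, and $a_i\neq a_{i+1}$.

Each monomial comes from a bounded number of tuples. The $O(N^{2r-1})$ tuples with a repeated $a_i$ thus contribute $O(N^{-1/2})$ in $L^2$, and we discard them. The other tuples describe cycles of length $2r$ in the complete bipartite graph on rows and columns. Each of their monomials arises from exactly $2r/\beta$ tuples, namely the rotations and, if $\beta=1$, the reflections. Hence
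\[
\E\,\Gamma_r(f)\Gamma_r(g)=\frac2{\beta r(M)_r}\sum_aw_f(a)w_g(a)+o(1)\longrightarrow\sigma_r(f,g).
\]

In the $k$th moment, a family of $k$ cycles contributes only if each edge of their union is used at least twice. The union then has at most $kr$ edges. All its degrees are at least two, so it has at most $kr$ vertices. Families with fewer vertices contribute $O(1/N)$ in total. If there are exactly $kr$ vertices, the union is $2$-regular and every edge is used twice, so the cycles coincide in vertex-disjoint pairs. Dropping the disjointness constraint from the resulting product of pair expectations costs $O(1/N)$. The moments therefore converge to those of $\mathcal N(0,\sigma_r(f,f))$.
\end{IEEEproof}

\subsection{Fluctuations of the multiplicity estimates}

Let $(\hat f,f)$ be either $(\hat\varphi_\ell,\varphi_\ell)$ or $(\hat\omega,\omega)$. The coefficients of these polynomials are smooth functions of the nodes, so $\hat f\to f$ coefficientwise in probability. The derivatives of $\hat f$ of orders $1,\dots,K-1$ vanish at each $\hat t_m$. Proposition \ref{prop:pilot} and Taylor's formula give
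\begin{equation}\label{eq:taylor}
\hat f(\rho_m)=\hat f(\hat t_m)+O_P(\eps^K),\qquad \hat f^{(k)}(\rho_m)=O_P(\eps^{K-k}),\quad1\le k<K.
\end{equation}
Since \eqref{eq:T} is an algebraic identity, it applies to the random polynomial $\hat f$.

Let $|\bl|=r<K$. The $\rho_m$ stay apart, so $\hat f'[\rho_\bl]$ is a linear combination, with bounded coefficients, of the $\hat f^{(k)}(\rho_m)$ with $1\le k\le r$. It is therefore $O_P(\eps^{K-r})$. By \eqref{eq:H} and \eqref{eq:K},
\[
\hat f'[\rho_\bl]H_\bl=O_P\big(\eps^{K-r}(1+N\eps^r)\big)=O_P(\eps+N\eps^K)=o_P(1).
\]
For these $r$ we also have $f'[\rho_\bl]\to0$, so $\Gamma_r(f)=o_P(1)$.

For $r\ge K$, \eqref{eq:H} and \eqref{eq:K} give $H_\bl=G_\bl+o_P(1)$. Finally, by \eqref{eq:taylor}, $\Tr\hat f(\R)=\sum_mN_m\hat f(\hat t_m)+o_P(1)$. Altogether,
\begin{equation}\label{eq:Nhat}
\hat N_\ell=N_\ell+\Gamma(\varphi_\ell)+o_P(1),\qquad T(\hat\omega)=\Gamma(\omega)+o_P(1).
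\end{equation}
Since $\sigma_1(\varphi_\ell,\cdot)=0$, Proposition \ref{prop:clt} proves (i).

\subsection{Fluctuations of the eigenvalue estimates}

In \eqref{eq:S}, write $\x\x^H=\I+(\x\x^H-\I)$ and sort the terms by their number $n$ of random factors. The terms with $n\le1$ add up to
\begin{equation}\label{eq:low}
\Tr(\R f(\R))+\sum_mf(\rho_m)\rho_m\Lambda_m+\sum_mf'(\rho_m)\rho_m^2H_m.
\end{equation}
The terms with a given $n\ge2$ form a linear combination of the $H_\bl$ and $\Lambda_\bl$ with $|\bl|=n$. By Lemma \ref{lem:orders}, each of these variables equals $G_\bl+o_P(1)+O_P(e_N)$.

With $G_\bl$ in their place, the combination is $\Gamma_n(tf)$. To see this, replace both $\uu_j\uu_j^H$ and $\y_j\y_j^H$ by $\R+\R^{1/2}\Om(\x_j)\R^{1/2}$. The definitions of $S(f)$ and $T(tf)$ then coincide, and so do their parts of degree $n$ in $\Om$.

Take $f=\hat\varphi_\ell$. We have $H_m=O_P(N\eps)$ and $\Lambda_m=O_P(\chi_N)=o_P(N)$. By \eqref{eq:taylor} and \eqref{eq:K}, the expression \eqref{eq:low} equals $N_\ell\rho_\ell+\rho_\ell\Lambda_\ell+o_P(1)$. Consequently
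\[
S(\hat\varphi_\ell)=N_\ell\rho_\ell+\rho_\ell\Lambda_\ell+\Gamma(t\varphi_\ell)+o_P(1)+O_P(e_N).
\]
Also $S(1)/N=1+N^{-1}\sum_m\rho_m\Lambda_m\to1$ in probability. Combining these facts with \eqref{eq:est}, \eqref{eq:Nhat} and the definition of $\psi_\ell$ yields
\begin{equation}\label{eq:rhohat}
\hat N_\ell(\hat\rho_\ell-\rho_\ell)=\rho_\ell\Lambda_\ell+\Gamma(\psi_\ell)+o_P(1)+O_P(e_N).
\end{equation}
As $N_\ell/\hat N_\ell=1+O_P(1/N)$ and $\Lambda_\ell=o_P(N)$, we may replace $\hat N_\ell$ by $N_\ell$ in \eqref{eq:rhohat}.

Now $N_\ell(\rho_\ell^{\rm or}-\rho_\ell)=\rho_\ell\Lambda_\ell$, so $\hat\rho_\ell-\rho_\ell^{\rm or}=O_P((1+e_N)/N)$. Since $\sqrt N\eps\le1+N\eps^2$, this is \eqref{eq:oracle}. The oracle error is $O_P(\chi_N/N)=O_P(N^{-(2-4/\alpha)})$, which completes (ii).

For (iii), take $\alpha=4$, so that $e_N\to0$. Apply Proposition \ref{prop:clt} to \eqref{eq:Nhat} and \eqref{eq:rhohat}, noting that $\sigma_1(\psi_\ell,\psi_m)=\frac{2c}\beta c_\ell\theta_\ell^2\one\{\ell=m\}$. If $\kappa=0$, argue along subsequences on which the $d_{\ell m}$ exist; the limit does not depend on them. This proves the theorem.\hfill$\blacksquare$

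\section{Optimality of the rates}\label{sec:opt}

The following bounds apply to all estimators. They adapt two known arguments: the contamination bound for heavy-tailed means \cite{DLLO}, and the impossibility of consistently detecting a weak spike \cite{OMH}. Call a sequence of models admissible if it satisfies Assumptions \ref{a1}--\ref{a3} with $\tau_j\equiv1$.

\begin{proposition}
Fix $\alpha$, $b_0\ge4$ and the limits $c,c_\ell,\theta_\ell$.

(a) There are $c_0>0$ and two admissible sequences such that, for large $N$, every estimate of $\rho_\ell$ has error at least $c_0N^{-(2-4/\alpha)}$ with probability at least $1/4$ under one of them.

(b) Suppose that $L\ge2$ and $(\theta_2/\theta_1-1)^2<\min(1,cc_1)$. Then no estimate of $N_1$ has error $o_P(1)$ under all admissible sequences, even if the entries are Gaussian and the eigenvalues are known.
\end{proposition}

\begin{IEEEproof}
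(a) The first model has Gaussian entries and covariance $\R$. Put $q=1/(2NM)$. Let $X'$ be standard Gaussian with probability $1-q$. Otherwise let it be $q^{-1/\alpha}$ times a uniform sign ($\beta=1$) or phase ($\beta=2$). Its variance is $v=1-q+q^{1-2/\alpha}\ge1$, and $\E|X'|^\alpha\le4$. The second model has entries $X'/\sqrt v$ and covariance $v\R$.

The two samples can be coupled to agree with probability at least $1-NMq=1/2$. Their $\ell$th eigenvalues differ by $(v-1)\rho_\ell$, which is of order $N^{-(2-4/\alpha)}$. When the samples agree, any estimate errs by at least half this gap in one of the two models.

(b) Let $h=\rho_2/\rho_1-1$. Compare $\R$ with $\R+(\rho_2-\rho_1)\mathbf v\mathbf v^H$, where $\mathbf v$ is uniform on the unit sphere of the range of $\Pm_1$. The first multiplicity of the latter matrix is $N_1-1$. By Gaussian integration, the likelihood ratio of the mixture has second moment $\E(1-h^2U)^{-\beta M/2}$. Here $U$ is the squared modulus of the inner product of two independent copies of $\mathbf v$, and has the $\mathrm{Beta}(\beta/2,\beta(N_1-1)/2)$ law.

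For large $N$ we have $h<1$, so $1-h^2U\ge(1-U)^{h^2}$. The second moment is thus at most the ratio of beta functions
\[
\frac{B(\beta/2,\beta(N_1-1-Mh^2)/2)}{B(\beta/2,\beta(N_1-1)/2)},
\]
which is bounded because $\lim Mh^2/N_1<1$. Suppose that a rounded estimate equals $N_1$ with probability tending to one under $\R$. By the Cauchy--Schwarz inequality, the same holds under the mixture, and hence for some deterministic sequence of vectors $\mathbf v$. For that sequence the estimate is wrong.
\end{IEEEproof}

The condition $\alpha>2$ in Assumption \ref{a3} is also sharp. With $\alpha=2$ the assumption would allow $\Pb(X\ne0)=(NM)^{-2}$, in which case all observations vanish with probability tending to one.

\section{Discussion}\label{sec:disc}

Heavy tails affect the two halves of the parameter differently. Below four moments, the optimal rate for the eigenvalues deteriorates, and knowing the eigenspaces does not help. The multiplicities retain the Gaussian rate and a Gaussian limit under any moment beyond the second.

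Several questions remain. Choosing $K$ requires a lower bound on $\alpha$. We have proved optimality of the rates only, and do not claim that the variance in Theorem \ref{th:main} is minimal. The example showing that $\alpha>2$ is needed uses laws that depend on $N$, so the case of a fixed law with only a finite variance is open. Finally, direct evaluation of \eqref{eq:est} takes $O(M^{KL})$ operations once the Gram matrix is known. This is polynomial for fixed $K$ and $L$, but impractical when $KL$ is large, and we have not studied finite sample performance.

\appendices

\section{Proof of Lemma \ref{lem:orders}}\label{app:orders}

\subsection{Two moment inequalities}

Call $Q$ \emph{multilinear} if it is a linear combination of products of factors $X_e$ or $\overline{X_e}$ over distinct entries $e$. Under Assumption \ref{a3}, distinct monomials of this kind are orthonormal. The following inequality is standard.

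\begin{lemma}\label{lem:hyper}
If $Q$ is multilinear of bounded degree, then $\|Q\|_\alpha\le C\|Q\|_2$. This remains true if some entries are replaced by Gaussian ones.
\end{lemma}

\begin{IEEEproof}
Order the entries and write $Q-\E Q=\sum_e(X_eQ_e+\overline{X_e}Q'_e)$, where $Q_e,Q_e'$ have lower degree and depend only on earlier entries, and $Q'_e=0$ if $\beta=1$. Burkholder's and Minkowski's inequalities give $\|Q-\E Q\|_\alpha^2\le C\sum_e(\|Q_e\|_\alpha^2+\|Q'_e\|_\alpha^2)$. Induction on the degree and orthonormality finish the proof.
\end{IEEEproof}

Say that a matrix function $\W$ of a column has \emph{size} $(\mu,\eta,\nu)$ if $\|\E\W\|\le\mu$ and, for every complex matrix $\B$,
\begin{equation}\label{eq:size}
\E\big|\Tr\B(\W-\E\W)\big|^2\le\eta^2\|\B\|_F^2+N\nu^2\sum_a|B_{aa}|^2.
\end{equation}
For instance, $\Om$ has size $(0,\sqrt2,0)$.

\begin{lemma}\label{lem:cycle}
If $\W_i$ has size $(\mu_i,\eta_i,\nu_i)$ for $1\le i\le r$, then
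\[
\big\|\langle\W_1,\dots,\W_r\rangle_\bl\big\|_2\le C\Big[\prod_i(\mu_i+\eta_i+\nu_i)+\sqrt N\prod_i(\mu_i+\nu_i)+N\prod_i\mu_i\Big].
\]
\end{lemma}

\begin{IEEEproof}
We allow arbitrary deterministic matrices $\B_i$ with $\|\B_i\|\le1$ in place of the projections. Suppose first that all $\W_i$ are centered. With cyclic indices, the kernel is
\[
h=\Tr\big(\B_1\W_1(\x_1)\cdots\B_r\W_r(\x_r)\big)=\sum_{a_1,b_1,\dots,a_r,b_r}\prod_i(\B_i)_{b_{i-1}a_i}\W_i(\x_i)_{a_ib_i}.
\]
Applying \eqref{eq:size} successively to the independent columns gives
\[
\E|h|^2\le\sum_{a_1,b_1,\dots,a_r,b_r}\prod_i|(\B_i)_{b_{i-1}a_i}|^2\big(\eta_i^2+N\nu_i^2\one\{a_i=b_i\}\big).
\]
The matrices $(|(\B_i)_{ba}|^2)_{b,a}$ have row sums at most one, and so do their products. Expand the product over $i$. If $\eta_i^2$ is chosen at $k\ge1$ positions, the cycle breaks into $k$ paths, each with sum at most $N$. The other positions supply a factor $N^{r-k}$. If $\eta_i^2$ is never chosen, the sum is the trace of such a product, which is at most $N$, and there is a factor $N^r$. Thus
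\[
\E|h|^2\le N^r\Big[\prod_i(\eta_i^2+\nu_i^2)+N\prod_i\nu_i^2\Big].
\]
Kernels attached to different sets of columns are orthogonal. Their average therefore has second moment at most $r!\,\E|h|^2/(M)_r$, which proves the centered case.

In general, split each $\W_i$ into its mean and its centered part. In a term with at least one centered factor, absorb the means into the $\B_i$ and apply the centered case with fewer factors. The remaining term is at most $N\prod_i\mu_i$ in modulus. Summing gives the result.
\end{IEEEproof}

\subsection{The effect of self-normalization}

\begin{lemma}\label{lem:sign}
The matrix $\D=\Z-\Om$ has size $(C\eps,o(1),C\sqrt\eps)$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal B=\{\|\x\|^2<N/2\}$. There is a constant $A$, depending only on $\alpha$ and $b_0$, with $\E\min(|X|^2,A)\ge3/4$. By Hoeffding's inequality, $\Pb(\mathcal B)\le e^{-N/(8A^2)}$. We always have $s\|\x\|^2\le N/\rho_1$. On $\mathcal B$, the norm $\|\D\|_F$ and the variables introduced below are bounded by a power of $N$, so this event contributes negligibly. Outside $\mathcal B$ we have $s\le C$.

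Put $\zeta_a=|x_a|^2\one\{|x_a|^2\le N\}$, $\bar\zeta=\E\zeta_a$ and $\pi_N=\Pb(|X|^2>N)$. Assumption \ref{a3} gives
\begin{equation}\label{eq:trunc}
0\le1-\bar\zeta\le b_0\eps,\qquad \E\zeta_a^2\le b_0N\eps,\qquad \pi_N\le b_0\eps/N.
\end{equation}
Define
\[
V_d=\frac1N\sum_aR_{aa}(\zeta_a-\bar\zeta),\qquad V_o=\frac1N\Tr\R\Om,\qquad \mathcal E=\{\max_a|x_a|^2>N\}.
\]
By \eqref{eq:trunc} and Lemma \ref{lem:hyper},
\begin{equation}\label{eq:V}
\E V_d^2\le C\eps,\qquad \E V_o^2\le C/N,\qquad \E|V_o|^\alpha\le CN^{-p},\qquad \Pb(\mathcal E)\le C\eps.
\end{equation}
Outside $\mathcal B\cup\mathcal E$ we have $s=1/(1+V)$ with $V=V_d+V_o+\bar\zeta-1$. Hence $s-1=-sV=-V+sV^2$ there. It follows that
\begin{equation}\label{eq:s2}
\E(s-1)^2\one_{\mathcal B^c}\le C\eps.
\end{equation}
Put $J=V_o\one\{|V_o|\le1\}$. Everywhere outside $\mathcal B$,
\begin{equation}\label{eq:s1}
|s-1+V_d+J|\le C\big(\eps+V_d^2+\min(1,V_o^2)+\one_{\mathcal E}\big).
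\end{equation}
On $\mathcal E\cup\{|V_o|>1\}$ this holds because $s\le C$ and $|V_d|\le1+V_d^2$. Elsewhere it follows from $s-1+V=sV^2$.

\emph{The variance.} Decompose
\[
\Tr\B\D=(s-1)\Tr\B\Om+s\sum_aB_{aa}(\zeta_a-\bar\zeta)+(s\bar\zeta-1)\Tr\B+\sum_aB_{aa}s|x_a|^2\one\{|x_a|^2>N\}.
\]
We bound the second moments outside $\mathcal B$. H\"older's inequality, Lemma \ref{lem:hyper}, the bound $s\le C$ and \eqref{eq:s2} give $C\eps^{\delta/p}\|\B\|_F^2$ for the first term. By \eqref{eq:trunc} and \eqref{eq:s2}, the second and third terms each give at most $CN\eps\sum_a|B_{aa}|^2$. Since $s|x_a|^2\le CN$, the fourth gives at most
\[
CN^2(\pi_N+N\pi_N^2)\sum_a|B_{aa}|^2\le CN\eps\sum_a|B_{aa}|^2.
\]
This proves \eqref{eq:size} with $\eta=o(1)$ and $\nu=C\sqrt\eps$.

\emph{The mean.} The matrix $\E\D=\E(s-1)\x\x^H$ is Hermitian. It suffices to prove $|\E(s-1)Y|\le C\eps$ for $Y=|\mathbf w^H\x|^2$, uniformly over unit vectors $\mathbf w$. In view of \eqref{eq:s1} and $\E Y=1$, five expectations must be bounded.

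Independence and centering give
\begin{align*}
\E\one_{\mathcal E}Y&\le\sum_a\big(|w_a|^2(1-\bar\zeta)+\pi_N\big)\le C\eps,\\
|\E V_dY|&=\Big|\frac1N\sum_aR_{aa}|w_a|^2\,\E(\zeta_a-\bar\zeta)|x_a|^2\Big|\le C\eps.
\end{align*}
In the fourfold sum for $\E V_d^2Y$, only terms in which every index is repeated survive. The three pairings are bounded by the Cauchy--Schwarz inequality, and $\E\zeta_a^3\le N\E\zeta_a^2$. Thus
\[
\E V_d^2Y\le3\E V_d^2+\frac C{N^2}\sum_a|w_a|^2\,\E(\zeta_a-\bar\zeta)^2|x_a|^2\le C\eps.
\]

Let $q=p/\delta$ be the exponent conjugate to $p$. Lemma \ref{lem:hyper} gives $\|Y\|_p\le C$, and \eqref{eq:V} gives $(\E|V_o|^\alpha)^{1/q}\le C\eps$. Since $2q\ge\alpha$, H\"older's inequality yields $\E\min(1,V_o^2)Y\le C\eps$.

It remains to bound $\E JY$. If $\alpha\le3$, then $q\ge\alpha$ and $|J|^q\le|V_o|^\alpha$, so $\E|J|Y\le C\eps$. If $\alpha>3$, then $q<\alpha$ and $|V_o-J|^q\le|V_o|^\alpha$, so $\E|V_o-J|Y\le C\eps$. In this second case third moments exist, and
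\[
|\E V_oY|=\frac2{\beta N}\Big|\sum_{a\ne b}\overline{w_a}R_{ab}w_b\Big|\le\frac CN\le C\eps.
\]
Hence $|\E JY|\le C\eps$ in both cases.
\end{IEEEproof}

\subsection{Conclusion of the proof}

Lemma \ref{lem:cycle} gives $\|G_\bl\|_2\le C$. Substitute $\Z=\Om+\D$ in $H_\bl$ and expand. For a term containing both $\Om$ and $\D$, the last two products in Lemma \ref{lem:cycle} vanish and the first is $o(1)$. The term containing only $\D$ has $L^2$ norm at most $o(1)+C\sqrt{N\eps^r}+CN\eps^r$. This proves \eqref{eq:H}. The same argument gives $\langle\Z,\dots,\Z,\Om\rangle_\bl=G_\bl+o_P(1)$.

For $\Lambda_\bl$, it remains to treat the diagonal part of $\x\x^H-\I$. When $r=1$, use the von Bahr--Esseen inequality: $\E|\sum_i\xi_i|^p\le2\sum_i\E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. It gives
\[
\Big\|\frac1M\sum_{a,j}(\Pm_\ell)_{aa}(|X_{aj}|^2-1)\Big\|_p\le\frac{C(NM)^{1/p}}M\le C\chi_N.
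\]
Since $\chi_N\ge1$, we obtain $\Lambda_\ell=O_P(\chi_N)$.

When $r\ge2$, let $h_N=N^{2/p}\log N$. Then $\Pb(\max_{a,j}|X_{aj}|^2>h_N)\le b_0NMh_N^{-p}\to0$. We may thus replace the diagonal part by
\[
\D^*=\diag\big(|x_a|^2\one\{|x_a|^2\le h_N\}-1\big).
\]
Its diagonal entries are independent. Their means are at most $b_0h_N^{-\delta}\le b_0\eps$ in modulus, and their variances are at most $b_0h_N^{2-p}\le b_0\chi_N^2\log N$. So $\D^*$ has size $(C\eps,0,\nu_*)$ with $\nu_*=C\chi_N\sqrt{(\log N)/N}$. By Lemma \ref{lem:sign}, $\Z$ has size $(C\eps,C,C\sqrt\eps)$. Using Lemma \ref{lem:cycle}, $r\ge2$ and $N\eps\ge1$, we conclude that
\[
\big\|\langle\Z,\dots,\Z,\D^*\rangle_\bl\big\|_2\le C\big[\sqrt{N\eps}\,(\eps+\nu_*)+N\eps^2\big]\le Ce_N.
\]
This proves Lemma \ref{lem:orders}.\hfill$\blacksquare$

\section{Calculation of the variance in the Gaussian case}\label{app:var}

Let $\beta=2$, $\kappa=0$ and $K=2$. Near infinity, $w=-1/\underline m(z)$ is a conformal change of variable, and the equation for $\underline m$ gives
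\[
\frac{z_1-z_2}{w_1-w_2}=1-U(w_1,w_2),\qquad U(w_1,w_2)=c\int\frac{t^2\,dF^{\R}(t)}{(w_1-t)(w_2-t)}.
\]
The bracket in Theorem \ref{th:old} equals $\partial_{z_1}\partial_{z_2}\log\frac{w_1-w_2}{z_1-z_2}$. On large contours $|U|<1$. Integrating by parts in both variables, we find
\[
V_{kn}=\frac1{c^2(2\pi\mathbf i)^2}\oint\!\oint kw_1^{k-1}\,nw_2^{n-1}\sum_{r\ge1}\frac{U(w_1,w_2)^r}r\,dw_1\,dw_2.
\]
Since $f[t_1,\dots,t_r]=\frac1{2\pi\mathbf i}\oint f(w)\prod_i(w-t_i)^{-1}dw$, this is $c^{-2}\sigma(t^k,t^n)$.

Multiplying the coefficient row of a polynomial $f$ of degree at most $2L-1$ by $\mathbf J$ gives $((f(\theta_m))_m,(c_mf'(\theta_m))_m)$. The rows of $\mathbf J^{-1}$ are therefore the coefficient rows of the $\varphi_\ell$ and the $\psi_\ell/c_\ell$. As $\sigma$ is bilinear and vanishes on constants, $\mathbf J^{-1}\diag(0,\mathbf V)\mathbf J^{-T}=\boldsymbol\Theta$.

\end{document}
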